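# Lazy Transformers Scale with Depth Squared over Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of transformer scaling derives a power law in compute from lazy training, in which each neuron moves by $O(m^{-1/2})$ at width $m$, up to logarithms. Its exponent does not depend on the context length. We determine how much accuracy the lazy regime can contain, whatever the data or the optimizer, for a basic task: output the previous token.

Consider $N$ layers, embedding dimension $d$, and $L$ tokens with $k$ real coordinates of content each. At large width, the least error in the lazy ball of normalized radius $K$ follows a power law in $K$ with exponent $(2+o(1))\,dN^2/(kL)$. The $o(1)$ vanishes as $N$, $d/k$ and $kL/(dN)$ grow. The lower bound is an entropy inequality for arbitrary Lipschitz feed-forward maps in exact arithmetic. The upper bound is an explicit network inside the ball. At polynomial radius and fixed dimension, depth $\Theta(\sqrt{L/\log L})$ is necessary and sufficient, although two layers suffice outside the ball. At fixed depth and dimension, networks with polynomially bounded weights and polynomially small attention logits have compute exponent $O(1/L)$.

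## 1 Introduction

Language models are planned with scaling laws, which predict the loss from model size, training time and data [KMH+20, HBM+22]. Yang [Yan25] proposes a derivation for multi-layer causal transformers. It confines the parameters to a small ball around initialization, and states an approximation error ${\sf M}^{-2}$ in the model size and an excess risk $\widetilde\Theta({\sf C}^{-1/7})$ in the compute. The setup allows any bounded target, while the approximation proof assumes that the target lies in the tangent-kernel space. Sharper analysis within the ball is suggested there as one route to a better exponent.

Any such improvement is limited by the best network in the ball. This is not a kernel question. Each block is nearly linear in its own parameters, but the blocks are composed through a residual stream of fixed dimension, and their gains multiply. We ask:

> *How accurate can a lazy transformer be, as a function of its depth, its context length and the distance its weights may move?*

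Our starting point is the attention scale $1/\sqrt m$ of [Yan25]. It turns attention into a running average, and a stack of running averages cannot erase anything. Our contributions are:

- We bound the information that a network with small logits can hold. To leading order, its $Nd$ running sums hold $N\log K$ nats each, and this budget is shared by all $L$ tokens. (See Section 4.1.)
- We construct a lazy network that uses asymptotically the whole budget. (See Section 4.2.)
- We obtain the exponent $2dN^2/(kL)$ with its leading constant, the depth threshold $\sqrt{L/\log L}$, and a ceiling $O(1/L)$ on the compute exponent. (See Sections 5 and 6.)

## 2 Related Work

**Scaling Laws.** Cao, Gao and Yin [CGY26] prove two-sided risk bounds for causal transformers in terms of parameter count and sample size. Furuya, de Hoop and Peyré [FHP26] approximate uniformly over context lengths with bounded attention matrices, for inputs sharing a modulus of continuity. Our inputs are rough, and our resource is weight movement, with unlimited feed-forward width.

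**Lazy Training.** The tangent kernel is due to [JGH18]. Chizat [Chi25] describes a "lazy ODE" regime of residual networks, where blocks linearize but their composition does not. The ball studied here behaves in the same way.

**Reversibility and Memory.** The qualitative idea behind our lower bound is known. MacKay, Vicol, Ba and Grosse [MVBG18] observe that a reversible recurrent network which repeats the previous token must memorize its whole input. Ambainis et al. [ANTV99] and Nayak [Nay99] prove the analogous statement for quantum automata. Lemma A.1 is a rate-distortion version of Nayak's entropy argument. These works charge for bits of state. We identify how many bits a real-valued deep network has, and show that the count is attained.

**Limits of Attention.** Hahn's sensitivity argument [Hah20], applied to our model, bounds the influence of one token on a typical later position by about $(CK)^N/L$. It says nothing once $N\log K\gg\log L$. Our bound persists up to the true threshold, $N^2\log K\asymp kL/d$. Altabaa, Schnabel and Tomlinson [AST26] count the layerwise sums of uniform attention in finite precision, and [YCC25] proves a depth hierarchy in fixed precision. We know of no earlier matching trade-off between depth, weight size, context length and error for this model.

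**Borrowed Tools.** We use the recurrent form of attention [KVPF20], its polynomial approximation at small logits [AS23], additive couplings [GRUG17], uncomputation [Ben73], and integral representations of ReLU networks [Bac17].

## 3 Preliminary

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $h$ for differential entropy. Logarithms are natural, and $\phi(x)=\max\{x,0\}$. For a sequence $z=(z_1,\dots,z_L)$,
$$\mathrm{Att}_V(z)_\ell=\frac{\sum_{j\le \ell}e^{z_\ell^\top Vz_j}z_j}{\sum_{j\le \ell}e^{z_\ell^\top Vz_j}}.$$
"With high probability" means with probability tending to one as $m\to\infty$, with $N,d,k,L,K$ fixed.

### 3.2 Setups

**Data Distribution.** Let $d\ge 9k$, and let $u_1,\dots,u_L$ be independent and uniform on $[-k^{-1/2},k^{-1/2}]^k$. The tokens are
$$X_\ell=\big(u_\ell,\ 0,\dots,0,\ 1,\ (\ell-1)/L\big)\in\mathbb R^d,$$
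so $1\le|X_\ell|\le2$. The last two coordinates form a fixed positional embedding, the *clock*. Coordinates $k+1,\dots,2k$ form the *output block*.

**Model Function.** We use the architecture of [Yan25]. Put $z^0=X$ and, for $1\le\nu\le N$,
$$z^\nu_\ell=z^{\nu-1}_\ell+f_\nu\big(\mathrm{Att}_{U_\nu/\sqrt m}(z^{\nu-1})_\ell\big),\qquad f_\nu(o)=\frac{\omega}{\sqrt m}\sum_{r=1}^m a_{\nu,r}\,\phi(w_{\nu,r}^\top o).$$
The output is $F=\varepsilon z^N$ with $\varepsilon\in(0,1]$. Let $\hat u_\ell$ be the output block of $F_\ell$. The *copy error* is
$$\mathcal E=\frac1{L-1}\sum_{\ell=2}^L\mathbb E|\hat u_\ell-u_{\ell-1}|^2 .$$
The excess risk of [Yan25] scores all coordinates: $\Delta\mathcal R=\mathbb E\|F-F^*\|_F^2$. We take $F^*_\ell$ to be $\varepsilon X_\ell$ with $u_{\ell-1}$ placed in the output block, where $u_0=0$. For this target, and any other with the same output block, $\Delta\mathcal R\ge(L-1)\mathcal E$.

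**Initialization and the Lazy Ball.** The entries of $U_\nu^0$ and $w^0_{\nu,r}$ are standard Gaussian, and those of $a^0_{\nu,r}$ are uniform signs, all independent. We assume $\omega\to0$ and $\omega\sqrt m\to\infty$. This covers the choice in [Yan25], which is $\omega\asymp(\log m)^{-3/2}$ for fixed $N,L,d$.

**Definition 3.1.** For $K\ge1$, the lazy ball $\mathcal B(K)$ consists of the parameters $\theta$ with
$$|w_{\nu,r}-w^0_{\nu,r}|,\quad |a_{\nu,r}-a^0_{\nu,r}|,\quad \|U_\nu-U^0_\nu\|_F\ \le\ \frac{K}{\omega\sqrt m}\qquad\text{for all }\nu,r.$$

The drift bounds stated in [Yan25] place all iterates in $\mathcal B(K)$ with $K=O(1/(\lambda N))$, where $\lambda$ is that paper's spectral gap.

**Definition 3.2.** The *logit scale* of $\theta$ is $\tau=m^{-1/2}R^2\max_\nu\|U_\nu\|$, where $R$ is the largest norm of a hidden state $z^\nu_\ell$ over all inputs.

## 4 Memory of Lazy Transformers

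### 4.1 An Entropy Budget

**Theorem 4.1** (Informal version of Theorem A.2). *Suppose that each layer has Lipschitz constant $G$ and the logits are small enough. If $\gamma=dN/(k(L-1))\le 1/2$, then*
$$\mathcal E\gtrsim\big(L(2G)^N\big)^{-2\gamma/(1-\gamma)}.$$

*Proof Sketch.* Start the running sums at tiny random values. Each token updates them by a volume-preserving bijection, so the final state lets us undo the updates and recover every prediction. A sum in layer $\nu$ has range about $G^\nu$, and changes below about $G^{\nu-N}$ do not affect the output. It therefore holds about $N\log G$ nats. Appendix A gives the proof.

### 4.2 A Network That Spends the Budget

**Theorem 4.2** (Informal version of Theorem C.1). *With gain $g$ per layer, the model can compute a filter within $q^p$ of the shift, where $p\approx dN/k$ and $q\approx g^{-N/L}$.*

*Proof Sketch.* A running sum imitates a memory that decays at rate $q$ if we write with weight $q^{L-\ell}$ and read with weight $q^{\ell-L}$. With complex phases, $p$ such memories form a ring buffer. The total gain $q^{-L}$ is spread over all layers: those below a memory amplify its input, and those above amplify its output. The difficulty is that a block sees only prefix averages, so every amplification inserts another summation. A partial-fraction identity cancels all these summations exactly. Appendix C gives the proof.

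## 5 Scaling Law

### 5.1 The Exponent

Put $H=\lfloor(d/k-7)/2\rfloor\ge1$ and
$$\alpha=\frac{2dN^2}{kL},\qquad \alpha_+=\frac{2dN^2}{k(L-1)-dN},\qquad \alpha_-=\frac{4HN(N-2)}{L+N}.$$

**Theorem 5.1** (Main result). *There is $c_d\ge1$, depending only on $d$, with the following property. Let $1\le N\le k(L-1)/(2d)$ and $\varepsilon K\ge16L^{c_d}$. With high probability:*

1. *Every $\theta\in\mathcal B(K)$ has $\mathcal E\ge\frac1{300}(L^{c_d}K)^{-\alpha_+}$.*
2. *If $N\ge3$, some $\theta\in\mathcal B(K)$ has $\mathcal E\le(\varepsilon K/L^{c_d})^{-\alpha_-}$.*
3. *If $N\ge3$, the ball $\mathcal B(K)$ of the depth-$4N$ model contains a network with $\Delta\mathcal R\le L(\varepsilon K/L^{c_d})^{-\alpha_-}$.*

*In Parts 2 and 3, only the vectors $w_{\nu,r}$ move.*

*Proof Sketch.* Blocks in the ball are $O(dK)$-Lipschitz, and the ball realizes every position-dependent linear block of gain $K/\mathrm{poly}(L)$ (Appendix B). Theorems 4.1 and 4.2 then apply (Appendix D).

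Thus the exponent of $\inf\mathcal E$ as $K\to\infty$ lies between $\alpha_-$ and $\alpha_+$. Both equal $(1+o(1))\alpha$ when $N\to\infty$, $d/k\to\infty$ and $dN/(kL)\to0$. The law also holds at moderate radii.

**Corollary 5.2.** *If $N\le k(L-1)/(2d)$ and $K\ge(L^{c_d}/\varepsilon)^2$, then with high probability*
$$\tfrac1{300}K^{-4\alpha}\le\inf_{\mathcal B(K)}\mathcal E\le K^{-\alpha/66},$$
*where the upper bound requires $N\ge3$. In particular, fix $d,k,\varepsilon$ and $a>2c_d$, and let $K=L^a$. The least depth that reaches $\mathcal E\le10^{-3}$ is $\Theta(\sqrt{L/\log L})$.*

**Discussion.** Depth enters twice. Another layer supplies more memories, and it also extends the usable range of every existing memory. Embedding dimension supplies only more memories, and feed-forward width supplies neither. At fixed depth and dimension, a small constant error needs $K=e^{\Theta(L)}$.

### 5.2 A Ceiling on the Compute Exponent

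The next result does not assume a ball of fixed radius.

**Theorem 5.3.** *Let $A=16N^2\binom{d+20N}{d}$ and $L\ge A$. For all large $m$, every $\theta$ with $|\theta|\le m$ and $\tau\le m^{-1/4}$ satisfies*
$$\mathcal E\ge\tfrac1{300}\,m^{-A/L},$$
*uniformly in $\varepsilon\in(0,1]$. With high probability, both hypotheses hold along full-batch gradient flow up to time $m^{1/(8N)}$, for any sample size and any fixed label-noise variance.*

*Proof Sketch.* Large weights can amplify small logits, so we keep $20N$ running moments per layer instead of one. The update remains volume preserving (Appendix D).

**Discussion.** Compute is ${\sf C}={\sf MTN}$, the product of model size, time and sample size. It is at least $m$ when ${\sf T}\ge1$, so the theorem gives $\Delta\mathcal R\gtrsim{\sf C}^{-A/L}$. The weight and hidden-state bounds asserted in [Yan25] give $\tau=\widetilde O(m^{-1/2})$ and $|\theta|\le m$ at all times. Hence, for $L>7A$, neither ${\sf C}^{-1/7}$ nor ${\sf M}^{-2}$ is attainable on our target in that regime. The realizability assumption cannot be dropped.

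## 6 Case Studies

**Leaving the Ball.** Two layers with a recency bias, as in [PSL22], solve the task.

**Proposition 6.1.** *Let $m\ge2k$ and $0<s\le1/2$. A two-layer model of Section 3.2, with feed-forward Lipschitz constants at most $1/(\varepsilon s)$, has $\mathcal E=O(s^2)$ with an absolute constant.*

*Proof.* Use the clock to make the logit of key $j$ equal to $(j-1)\log(1/s)$. For $\ell\ge2$, the first $k$ coordinates of the attention output are
$$o^{(s)}_\ell=\frac{\sum_{i<\ell}s^iu_{\ell-i}}{\sum_{i<\ell}s^i}=u_\ell+s(u_{\ell-1}-u_\ell)+O(s^2).$$
Use $s^2$ in the second layer. Since $x=\phi(x)-\phi(-x)$, the two layers can write $\hat u_\ell=s^{-1}o_\ell^{(s)}-(s^{-1}-1)o_\ell^{(s^2)}=u_{\ell-1}+O(s)$. ∎

**Next-Token Prediction.** Let $u_{-1}=u_0=0$ and $u_{\ell+1}=(u_{\ell-1}+\eta_{\ell+1})/2$, with independent $\eta_\ell$ uniform on the same cube. The Bayes prediction of $u_{\ell+1}$ is $u_{\ell-1}/2$. For $\varepsilon\le1/2$, the average excess prediction risk at positions $2,\dots,L$ is a quarter of the copy error at output scale $2\varepsilon$.

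Here $h(u_1,\dots,u_L)=Lk\log k^{-1/2}$ and $h(u_L)\le k\log(2k^{-1/2})$, so the constant $\mathcal P$ of Appendix A is at least $1/(8\pi e)$. Also $\mathbb E|u_\ell|^2\le1/3$. The proofs of Parts 1 and 2 of Theorem 5.1 therefore give the same exponents for this process.

## 7 Conclusion

The lazy ball obeys a scaling law for previous-token copying, with exponent $2dN^2/(kL)$ to leading order. The result has four limitations. We do not show that gradient flow finds the construction. We give no polynomial bound on the width it needs. For the loss on all coordinates, the exponent is determined only up to a constant factor. Finally, the constant $A$ in Theorem 5.3 is large, and we have no matching construction for it.

# Appendix

## A The Entropy Budget

In this appendix $L\ge2$, and $u=(u_1,\dots,u_L)$ is any process with $|u_\ell|\le1$ and finite differential entropy. Its entropy power is
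$$\mathcal P=\frac{k}{2\pi e}\exp\Big(\frac{2h(u_{<L}\mid u_L)}{k(L-1)}\Big).$$
The Gaussian maximum-entropy bound gives $\mathcal P\le1$. For the data of Section 3.2, $\mathcal P=2/(\pi e)$, so $\mathcal P^2/16>1/300$.

**Lemma A.1.** *Let $s_0$ be uniform on a set $\Omega_0$ and independent of $u$. Let $s_\ell=T_\ell(u_\ell,s_{\ell-1})$, where $T_\ell$ is Borel and each $T_\ell(v,\cdot)$ is a volume-preserving bijection. Suppose that $s_L$ lies in a bounded set $\Omega_1$. Then any predictions $\hat u_\ell$ that are Borel functions of $(u_\ell,s_\ell)$ have copy error*
$$\mathcal E\ge\mathcal P\,\big(\mathrm{vol}\,\Omega_0/\mathrm{vol}\,\Omega_1\big)^{2/(k(L-1))}.$$

*Proof.* Given $u$, the state $s_L$ is uniform on a set of volume $\mathrm{vol}\,\Omega_0$. Hence
$$I(u_{<L};s_L\mid u_L)\le I(u;s_L)\le\log(\mathrm{vol}\,\Omega_1/\mathrm{vol}\,\Omega_0).$$
By inverting the updates, $(u_{\ge\ell},s_L)$ determines $s_\ell$ and so $\hat u_\ell$. Therefore
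$$h(u_{<L}\mid u_L,s_L)=\sum_{\ell=2}^Lh(u_{\ell-1}\mid u_{\ge\ell},s_L)\le\sum_{\ell=2}^Lh(u_{\ell-1}-\hat u_\ell)\le\frac{k(L-1)}2\log\frac{2\pi e\,\mathcal E}{k}.$$
The first step is the chain rule. The second subtracts $\hat u_\ell$ and drops the conditioning. The third uses the Gaussian bound and Jensen's inequality. The left sides of the two displays sum to $h(u_{<L}\mid u_L)$, which gives the claim. ∎

**Theorem A.2** (Formal version of Theorem 4.1). *Let $z^0_\ell$ be a Borel function of $(\ell,u_\ell)$ with $|z^0_\ell|\le2$, let*
$$z^\nu_\ell=\Phi_{\nu,\ell}\big(z_\ell^{\nu-1},\mathrm{Att}_{V_\nu}(z^{\nu-1})_\ell\big),$$
*and let $\hat u_\ell$ be a 1-Lipschitz function of $z^N_\ell$. Suppose that, for some $G,R\ge1$ and $\tau\le1/6$:*

- *$\Phi_{\nu,\ell}(0,0)=0$ and $|\Phi_{\nu,\ell}(z,o)-\Phi_{\nu,\ell}(z',o')|\le G\max\{|z-z'|,|o-o'|\}$;*
- *$|z^\nu_\ell|\le R$ almost surely, and $\|V_\nu\|R^2\le\tau$.*

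*Put $J=256L(2G)^N$. Let $n\ge1$ be an integer with $(4\tau)^n\le\mathcal PJ^{-2}$, and put*
$$D=\binom{d+n}{d}-1,\qquad\gamma=\frac{ND}{k(L-1)}.$$
*If $\gamma\le1/2$, then $\mathcal E\ge\frac{\mathcal P^2}{16}J^{-2\gamma/(1-\gamma)}$.*

*Proof.* Define $\delta$ by $2\delta=\sqrt{\mathcal P}(\delta/J)^\gamma$, and let $\eta=2L\delta/J$. Since $\gamma\le1/2$ and $\mathcal P\le1$,
$$\frac{\mathcal P}{4}J^{-\gamma/(1-\gamma)}\le\delta\le1,\qquad (4\tau)^n\le\mathcal PJ^{-2}\le\eta\le\frac1{16}.$$
Attention outputs are convex combinations, so $|z^\nu_\ell|\le R_\nu:=\min\{R,2G^\nu\}$.

**Step 1: A reversible copy of the network.** Put $\tilde z^0=z^0$. In layer $\nu$, let $x_j=\tilde z_j^{\nu-1}/(2R_{\nu-1})$ and
$$s^\nu_\ell[i]=s^\nu_0[i]+\sum_{j\le\ell}x_j^{\otimes i},\qquad1\le i\le n.$$
The initial values $s_0^\nu[i]$ are independent of each other and of $u$. Each is uniform in the Euclidean ball of radius $\eta$ in the symmetric $i$-tensors. The state $s^\nu_\ell$ has dimension $D$.

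Write $s^\nu_\ell[0]=\ell$ and $\psi=2R_{\nu-1}V_\nu^\top\tilde z_\ell^{\nu-1}$. With a dot denoting contraction, set
$$\mathrm{Den}=\frac1\ell\sum_{i=0}^{n-1}\frac{s^\nu_\ell[i]\cdot\psi^{\otimes i}}{i!},\qquad \mathrm{Num}=\frac1\ell\sum_{i=0}^{n-1}\frac{s^\nu_\ell[i+1]\cdot\psi^{\otimes i}}{i!}.$$
Let $\tilde o=2R_{\nu-1}\mathrm{Num}/\mathrm{Den}$, or $0$ if $\mathrm{Den}=0$. Let $\tilde z^\nu_\ell=\Phi_{\nu,\ell}(\tilde z^{\nu-1}_\ell,\tilde o)$.

The increment $s^\nu_\ell-s^\nu_{\ell-1}$ is a Borel function of $u_\ell,s^1_\ell,\dots,s^{\nu-1}_\ell$. For fixed $u_\ell$, the update of the full state is thus a composition of $N$ shears. It is a bijection, and it preserves volume by Fubini's theorem.

**Step 2: The copy stays close.** Let $e_\nu=\max_\ell|\tilde z^\nu_\ell-z^\nu_\ell|$. We show by induction that
$$e_\nu\le128(2^\nu-1)G^\nu\eta\le\delta.$$
Assume this for $\nu-1$. Since $\delta\le1\le R_{\nu-1}$, we have $|x_j|\le1$ and $|\psi|\le4\tau\le2/3$, so $e^{|\psi|}\le2$. Put
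$$\mathrm{Den}^*=\frac1\ell\sum_{j\le\ell}e^{\psi^\top x_j}\ge\frac12,\qquad\mathrm{Num}^*=\frac1\ell\sum_{j\le\ell}e^{\psi^\top x_j}x_j .$$
Truncating the exponential changes each of these by at most $2(4\tau)^n\le2\eta$. The initial values contribute at most $2\eta$ more. Thus $\mathrm{Den}\ge1/4$. As $|\mathrm{Num}^*|\le\mathrm{Den}^*$, the two ratios differ by at most $8\eta/\mathrm{Den}\le32\eta$. Hence
$$|\tilde o-\mathrm{Att}_{V_\nu}(\tilde z^{\nu-1})_\ell|\le64R_{\nu-1}\eta\le128G^{\nu-1}\eta .$$

The logits of $\tilde z^{\nu-1}$ and $z^{\nu-1}$ differ by at most $3\|V_\nu\|R_{\nu-1}e_{\nu-1}$. Softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$, so their attention outputs differ by at most $(1+6\tau)e_{\nu-1}\le2e_{\nu-1}$. We obtain $e_\nu\le2Ge_{\nu-1}+128G^\nu\eta$, which closes the induction.

**Step 3: Counting volume.** Step 2 gives $|s^\nu_L[i]|\le\eta+L\le2L$. Lemma A.1 applies to the copy with volume ratio $(\eta/2L)^{ND}=(\delta/J)^{ND}$. By Minkowski's inequality,
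$$\sqrt{\mathcal E}\ge\sqrt{\mathcal P}(\delta/J)^\gamma-\delta=\delta.\qquad∎$$

## B Toolkit: What the Lazy Ball Contains

We use two published facts.

- **Empirical processes** [VW96, Sections 2.6 and 2.14]. Let $Y_r$ be i.i.d., let $g(Y_1)$ be square integrable, and let $\Gamma$ range over all half-spaces and slabs. Then $\sup_\Gamma|\sum_{r\le m}(g1_\Gamma(Y_r)-\mathbb E\,g1_\Gamma(Y_r))|=O_P(\sqrt m)$.
- **Cosine transform** [Sch14, Section 3.5]. Every even $f\in C^{2d+2}(S^{d-1})$ equals $\int\beta(v)|v^\top\cdot|\,dv$ for a unique even continuous $\beta$. Here $dv$ is the uniform probability measure.

By the closed graph theorem, $\|\beta\|_\infty\le C_d\|f\|_{C^{2d+2}}$. Since $\beta$ is even, we may replace $|\cdot|$ by $\phi$ after doubling $\beta$. Below, $\varrho=K/(\omega\sqrt m)\to0$, and $C_d$ denotes constants depending only on $d$.

**Lemma B.1.** *At initialization, $\mathrm{Lip}(f_\nu)=O_P(\omega)$. With high probability, $\mathrm{Lip}(f_\nu)\le2dK$ for all $\nu$ and all $\theta\in\mathcal B(K)$.*

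*Proof.* Drop the layer index. The map $f$ is continuous, homogeneous and piecewise linear. It suffices to bound its Jacobian
$$\frac\omega{\sqrt m}\sum_ra_rw_r^\top1\{w_r^\top o>0\}$$
over unit vectors $o$. At initialization the terms are centered, so the first fact gives $O_P(\omega)$ uniformly in $o$.

An indicator can change only if $|o^\top w_r^0|\le\varrho$. For $\varrho\le1$ we have $\mathbb E[|w^0|1\{|o^\top w^0|\le\varrho\}]\le\sqrt d\,\varrho$. By the first fact, changing the indicators costs at most
$$\frac{\omega\sqrt d}{\sqrt m}\sum_r|w_r^0|\,1\{|o^\top w_r^0|\le\varrho\}\le dK+O_P(\omega).$$
Changing the weights then costs at most $\frac Km\sum_r(|w^0_r|+\sqrt d+\varrho)\le2\sqrt dK+o_P(1)$. Since $d\ge9$ and $K\ge1$, the total is at most $2dK$ with high probability. ∎

A *linear stack* acts on the first $d-2$ coordinates $x^0_\ell$ of $X_\ell$ by
$$x^\nu_\ell=x^{\nu-1}_\ell+A_{\nu,\ell}\sum_{j\le\ell}x_j^{\nu-1}.$$

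**Lemma B.2.** *Consider a linear stack of any depth $N$ with $\|A_{\nu,\ell}\|\le a$, where $a\ge1$. If $K\ge C_d\,aL^{2d+3}$, there is $\theta\in\mathcal B(K)$, moving only the $w_{\nu,r}$, such that $z^N_\ell\to(x^N_\ell,1,(\ell-1)/L)$ in probability, uniformly over inputs.*

*Proof.* **Ideal blocks.** Let $b=1+aL$, so that $|x^\nu_\ell|\le b^\nu$. Let $\pi_\nu=b-1$ for $\nu<N$, and $\pi_N=b^{1-N}-1$. Fix a smooth $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Define
$$g_\nu(x,t)=\chi(|x|/4)\sum_{\ell=1}^L\chi(2Lt-\ell+1)\,\big(\ell A_{\nu,\ell}x,\ \pi_\nu,\ 2\pi_\nu t\big),$$
and $f^*_\nu(x,t_0,t_1)=|t_0|\,g_\nu(x/t_0,t_1/t_0)$, with value $0$ when $t_0=0$.

This map is even and positively homogeneous. It vanishes unless $|x|\le2|t_0|$ and $|t_1|\le|t_0|$. It is therefore smooth on the sphere, with $C^{2d+2}$ norm at most $C_d\,aL^{2d+3}$.

Run these blocks with uniform attention. Suppose that the input of layer $\nu$ is $x^{\nu-1}$ together with $b^{\nu-1}$ times the clock. Its prefix mean $(x,t_0,t_1)$ at position $\ell$ has $|x|\le t_0$ and $t_1/t_0=(\ell-1)/(2L)$. Only the $\ell$-th term of $g_\nu$ is active, and its cutoffs equal $1$. So the layer performs step $\nu$ of the stack and multiplies the clock by $1+\pi_\nu$. By induction, the final state is the one claimed.

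**Finite width.** By the second fact and homogeneity, $f^*_\nu(o)=\int\beta(v)\phi(v^\top o)\,dv$, with $\sqrt d\,\sup|\beta|\le K$ if $C_d$ is large enough. Let $v_r=w^0_r/|w^0_r|$. For neurons with $|w_r^0|\ge\varrho$, set
$$w_r=w^0_r+\frac{\beta(v_r)^\top a^0_r}{\omega\sqrt m}\,v_r .$$
Leave the other neurons, a vanishing fraction, unchanged. The move has length at most $\varrho$ and does not reverse any $w_r^0$. The block thus equals its initial value plus
$$\frac1m\sum_{r:\,|w_r^0|\ge\varrho}a^0_r(a_r^0)^\top\beta(v_r)\,\phi(v_r^\top o).$$
The summands are uniformly Lipschitz in $o$, and $\mathbb E[a^0(a^0)^\top]=I$. By the law of large numbers, the sum tends to $f^*_\nu$ uniformly on bounded sets. The initial value tends to zero by Lemma B.1. Since $U^0_\nu/\sqrt m\to0$, attention tends to the prefix mean uniformly on bounded sequences. Induction over the layers finishes the proof. ∎

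## C The Matching Construction

View each block of $k$ coordinates as an $L\times k$ matrix. Let $Z$ be the $L\times L$ shift, so that $(Zu)_\ell=u_{\ell-1}$. Let $S_\zeta=(I-\zeta Z)^{-1}$, so that $S=S_1$ takes prefix sums. For $M_\zeta=\mathrm{diag}(\zeta,\dots,\zeta^L)$,
$$M_\zeta SM_\zeta^{-1}=S_\zeta.\tag{1}$$
One layer of a linear stack can add to each block any sum of terms of the form (diagonal matrix)$\,\cdot S\cdot$(block).

**Theorem C.1** (Formal version of Theorem 4.2). *Let $3\le N\le L$ and $g\ge48$. There is a linear stack of depth $N$, with entries at most $g/\varepsilon$ in absolute value, whose output block ends as $\varepsilon^{-1}Tu$, where*
$$\|T-Z\|^2\le(g/3)^{-\alpha_-}.$$
*With $3N$ further layers obeying the same bound, all other blocks return to their initial values.*

*Proof.* Put
$$p=2H(N-2),\qquad q=(g/3)^{-N/(L+N)},\qquad s=q^p .$$
Since $N\le L$, we have $gq^2\ge3$ and $gq\ge\sqrt{3g}\ge12$.

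**Step 1: The filter.** The roots of $\zeta^p=-q^p$ form $H(N-2)$ conjugate pairs. Label those in the upper half-plane $\zeta_{\nu,i}$, for $\nu\le N-2$ and $i\le H$. Summing over all $p$ roots, define
$$T=\sum_\zeta\mu_\zeta S_\zeta,\qquad\mu_\zeta=\frac{1-s^2}{p\,\zeta},\qquad\text{so that}\quad\sum_\zeta|\mu_\zeta|\le\frac1q.$$
The sum $\sum_\zeta\zeta^{j-1}$ vanishes unless $p$ divides $j-1$. Hence $T=(1-s^2)Z(I+sZ^p)^{-1}$. The Toeplitz matrix $Z-T$ has symbol
$$s\,z\,\frac{z^p+s}{1+sz^p},$$
which has modulus $s$ on the unit circle. Thus $\|T-Z\|^2\le s^2=(g/3)^{-\alpha_-}$. It remains to compute $T$ exactly.

**Step 2: The layers.** Let $B=gS$. Define polynomials by $P_{-1}=0$, $P_0=1$ and $P_j=xP_{j-1}+P_{j-2}$. Then $P_j$ is the characteristic polynomial of the $j\times j$ tridiagonal matrix with zero diagonal, $1$ above it and $-1$ below it. So it is monic, with roots of modulus at most $2$.

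We use two carrier blocks, two accumulator blocks, the output block, and $H$ complex work blocks. They occupy $(2H+5)k\le d-2$ coordinates. One carrier starts as $u$, and all other blocks start at zero. The coefficients $b_\zeta$, with $b_{\bar\zeta}=\overline{b_\zeta}$, and $\rho_j\in\mathbb R$ are chosen in Step 3. Layer $\nu$ makes four updates simultaneously.

- **Carriers.** They hold $v_{\nu-1}$ and $v_{\nu-2}$, where $v_j=P_j(B)u$. Add $Bv_{\nu-1}$ to the block holding $v_{\nu-2}$, which produces $v_\nu$.
- **Work blocks** ($\nu\le N-2$). Replace the content of block $i$ by $q^LM_\zeta^{-1}Bv_{\nu-1}$, where $\zeta=\zeta_{\nu,i}$. The old content is zero or a diagonal multiple of $Bv_{\nu-2}$, so the layer can subtract it.
- **Accumulators** ($\nu\le N-1$). They hold $y_{\nu-1}$ and $y_{\nu-2}$, with $y_0=y_{-1}=0$. Turn the second into $y_\nu=y_{\nu-2}+By_{\nu-1}+t_\nu$. Here $t_1=0$. For $\nu\ge2$, $t_\nu$ is the sum over $i$ of $2\,\mathrm{Re}(b_\zeta M_\zeta S\cdot\text{work block }i)$, with $\zeta=\zeta_{\nu-1,i}$.
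- **Output.** For $\nu\le N-1$, add $\varepsilon^{-1}\rho_{\nu-1}Bv_{\nu-1}$. For $\nu=N$, add $\varepsilon^{-1}By_{N-1}$.

The accumulator recursion gives $y_{N-1}=\sum_{\nu=1}^{N-2}P_{N-2-\nu}(B)\,t_{\nu+1}$. For $\zeta=\zeta_{\nu,i}$ and for its conjugate, let
$$Q_\zeta(x)=x^2P_{\nu-1}(x)P_{N-2-\nu}(x).$$
This is monic of degree $N-1$, with roots of modulus at most $2$. Power series in $Z$ commute. By (1), the final output block is therefore
$$\varepsilon^{-1}\Big(\sum_\zeta b_\zeta q^LQ_\zeta(B)S_\zeta+B\sum_{j=0}^{N-2}\rho_jP_j(B)\Big)u.\tag{2}$$

**Step 3: Cancelling the extra sums.** Let $x_\zeta=g\zeta/(\zeta-1)$. From $Z=I-gB^{-1}$ we get $(I-\zeta Z)B=(1-\zeta)(B-x_\zeta I)$. Consequently
$$S_\zeta=\frac{Q_\zeta(B)}{Q_\zeta(x_\zeta)}S_\zeta+B\,C_\zeta(B),\qquad C_\zeta(x)=\frac{1-Q_\zeta(x)/Q_\zeta(x_\zeta)}{(1-\zeta)(x-x_\zeta)},\tag{3}$$
where $C_\zeta$ is a polynomial of degree $N-2$. The division is valid because $|x_\zeta|\ge gq/2\ge6$, which gives
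$$|Q_\zeta(x_\zeta)|\ge(|x_\zeta|-2)^{N-1}\ge(gq/3)^{N-1}\ge4^{N-1}.$$
Choose the coefficients by
$$b_\zeta=\frac{\mu_\zeta}{q^LQ_\zeta(x_\zeta)},\qquad\sum_{j=0}^{N-2}\rho_jP_j=\sum_\zeta\mu_\zeta C_\zeta .$$
The $\rho_j$ are real by conjugate symmetry. By (3), expression (2) equals $\varepsilon^{-1}Tu$.

**Step 4: Size of the entries.** By the choice of $q$,
$$|b_\zeta|\le q^{-(L+N)}(g/3)^{-(N-1)}=g/3.$$
For the $\rho_j$, use the submultiplicative norm $\|\sum c_jx^j\|_*=\sum|c_j|2^j$ on power series. We have $\|Q_\zeta\|_*\le4^{N-1}$ and $\|1/(x-x_\zeta)\|_*=1/(|x_\zeta|-2)$. Hence
$$\|C_\zeta\|_*\le\frac2{|1-\zeta|(|x_\zeta|-2)}\le\frac3{gq}.$$
The identity $xP_j=P_{j+1}-P_{j-1}$ shows that $x^j$ is a combination of $P_0,\dots,P_j$ whose coefficients have absolute sum at most $2^j$. Thus $\sum_j|\rho_j|\le3/(gq^2)\le1$. The diagonal matrices $M_\zeta$ and $q^LM_\zeta^{-1}$ have entries of modulus at most $1$. So every entry of the stack is at most $g/\varepsilon$ in absolute value.

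**Step 5: Cleanup.** No update reads the output block. Undo the other updates of layers $N,\dots,1$, using three layers for each. First restore the modified carrier from the other carrier. Next restore the work blocks from the carriers. Finally restore the modified accumulator from the work blocks and the other accumulator. Each step subtracts the term that was added, and so obeys the same bound on entries. ∎

## D Proofs of the Scaling Laws

**Proof of Theorem 5.1.** Choose $c_d$ so that $L^{c_d}\ge\max\{1536\,dL,\ 3dC_dL^{2d+3}\}$ for all $L\ge2$, with $C_d$ from Lemma B.2.

*Part 1.* By Lemma B.1, with high probability every network in the ball satisfies the layer hypothesis of Theorem A.2 with $G=3dK$. Take $R=2G^N$. Uniformly over the ball,
$$\tau\le m^{-1/2}R^2\max_\nu(\|U_\nu^0\|+\varrho)\to0$$
in probability. We may therefore take $n=1$ and $D=d$. Then $\gamma\le1/2$, $J\le(L^{c_d}K)^N$ and $2N\gamma/(1-\gamma)=\alpha_+$.

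*Parts 2 and 3.* Apply Theorem C.1 with $g=3\varepsilon K/L^{c_d}\ge48$, and Lemma B.2 with $a=dg/\varepsilon$. Since $\mathbb E\|u\|_F^2\le L/3$, the limiting total error in the output block is at most $\frac L3(g/3)^{-\alpha_-}$. After cleanup, the other coordinates have limiting error zero. These limits are strictly below the claimed bounds, so the bounds hold with high probability. ∎

**Proof of Corollary 5.2.** The hypotheses give $L\ge19$, so Theorem 5.1 applies. We have $L^{c_d}K\le K^{3/2}$ and $\alpha_+\le\frac{19}9\alpha$, which give the lower bound. We also have $\varepsilon K/L^{c_d}\ge K^{1/2}$. For $N\ge3$, the inequalities $H\ge d/(11k)$, $N-2\ge N/3$ and $L+N\le2L$ give $\alpha_-\ge\alpha/33$.

In the stated range of depths, error $10^{-3}$ thus requires $4\alpha\log K\ge\log(10/3)$, and is reached when $\alpha\log K\ge66\log1000$. With $K=L^a$, both thresholds are $N=\Theta(\sqrt{L/\log L})$, which lies in that range for large $L$. ∎

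**Proof of Theorem 5.3.** For large $m$ we have $\omega\le1$, so $|\theta|\le m$ gives $\mathrm{Lip}(f_\nu)\le m^{3/2}$ by Cauchy–Schwarz. Take $G=1+m^{3/2}$ and $n=20N$ in Theorem A.2. For large $m$,
$$J\le m^{2N},\qquad(4\tau)^n\le4^{20N}m^{-5N}\le\mathcal PJ^{-2}.$$
Also $\gamma\le2ND/L\le1/2$. Hence $\mathcal E\ge\frac1{300}J^{-4\gamma}\ge\frac1{300}m^{-A/L}$.

For the second claim, interpret gradient flow as Clarke subgradient flow of the average training loss $\mathcal L$. This loss is locally Lipschitz and definable in the real exponential field. For such functions, $\frac{d}{dt}\mathcal L=-|\dot\theta|^2$ almost everywhere along the flow [DDKL20]. By Cauchy–Schwarz, $|\theta(t)-\theta(0)|^2\le t\,\mathcal L(0)$.

Lemma B.1 and Markov's inequality give $\mathcal L(0)=O_P(1)$ for any sample size. So, with high probability,
$$|\theta(t)-\theta(0)|\le\Delta:=m^{1/(15N)}\qquad\text{for all }t\le m^{1/(8N)}.$$
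Since $|\theta(0)|=O_P(\sqrt m)$, this gives $|\theta(t)|\le m$. The weight matrices of each block have Frobenius norm at most $2\sqrt{md}$, so
$$|f_\nu(o)|\le\big(O_P(\omega)+4\omega\sqrt d\,\Delta\big)|o|\le(\Delta-1)|o|.$$
Therefore $R\le2\Delta^N=2m^{1/15}$ and $\|U_\nu\|\le2m^{1/15}$. It follows that $\tau\le8m^{-3/10}\le m^{-1/4}$ for large $m$. ∎
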